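# Complements and substitutes among omnichannel initiatives under the multichannel attraction model

Claude

*Autonomous unpublished manuscript*

## Abstract

Omnichannel initiatives are commonly analyzed one at a time, although each changes the assortments on which the value of the others depends. We ask whether two initiatives reinforce or undercut each other in the multichannel attraction model (MAM) once assortments are re-optimized. We assume fixed margins and no shelf-space constraints. The answer depends on the network along which customers switch channels. If it is bipartite, initiatives that raise the traffic or switching rates of customers on the same side are always complements, and those aimed at opposite sides are always substitutes. This holds even with general Markov chain substitution within channels. If the network is connected and contains an odd cycle, every pair of switching directions admits both strict complementarity and strict substitutability. Selecting the best set of costly initiatives takes polynomial time on bipartite networks when each initiative favors one side, and is strongly NP-hard on every fixed non-bipartite network. Under the MAM with a fixed number of channels, it takes polynomial time on every network if each initiative only raises the switching rates of one product.

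*Keywords:* Retailing, Omnichannel, Assortment optimization, Supermodularity, Comparative statics

## 1. Introduction

A retailer that integrates its channels has many measures to choose from. Help desks show store visitors what is sold online, the website can display the stock of nearby stores, and buy-online-and-pick-up-in-store (BOPS) moves traffic between channels. Such measures can be adopted for particular stores or categories, so the retailer has to choose a portfolio.

Vasilyev, Maier, & Seifert (2023) introduced the multichannel attraction model (MAM), in which a customer who misses a product in her own channel may substitute another product or look for it in another channel. They describe how individual initiatives shift the model parameters and study the consequences numerically. It is natural to ask how these effects combine. Is a help desk worth more or less once the website shows store inventories? Does a pilot in a few stores overstate or understate the gain from equipping all of them?

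For fixed assortments, profit under the MAM is linear in the switching parameters. Any interaction between initiatives that raise them therefore comes from re-optimizing the assortments. Profit is not supermodular in the assortments, so the standard theory of complementarity does not apply directly.

We obtain three sets of results, all for fixed margins and unconstrained assortments. First, we prove a sign rule for bipartite switching networks, which include the two-channel setting and an online shop linked to any number of stores. Initiatives aimed at customers on the same side are complements, and initiatives aimed at opposite sides are substitutes. We also show that optimal assortments can be chosen to be nested, which turns a numerical observation of Vasilyev et al. (2023) into a theorem. Second, we prove a converse: in a connected network with an odd cycle, no pair of switching directions has a fixed sign. Third, we study the joint choice of assortments and costly initiatives. For initiatives that raise switching rates in one direction, this problem is polynomially solvable on bipartite networks and strongly NP-hard on every other fixed network. Under the MAM with a fixed number of channels, the hardness disappears if each such initiative concerns a single product.

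Section 2 reviews related work and Section 3 sets up the model. Section 4 characterizes the interactions, and Section 5 treats the selection problem. Section 6 gives examples and managerial insights, and Section 7 concludes. Proofs are in the appendices.

## 2. Theoretical background and related literature

### 2.1. Choice modeling and omnichannel initiatives

The MAM extends the general attraction model of Gallego, Ratliff, & Shebalov (2015). Vasilyev et al. (2023) give a mixed integer program for its assortment problem, solve the two-channel problem analytically when one channel carries everything, and leave the complexity of the unconstrained problem open. Vasilyev, Maier, & Seifert (2025) add store networks and inventory decisions. The MAM is a mixture of Markov chain choice models. For a single such model, assortment optimization is an optimal stopping problem (Blanchet, Gallego, & Goyal, 2016; Feldman & Topaloglu, 2017). In contrast, it is NP-hard for a mixture of two logit models (Rusmevichientong, Shmoys, Tong, & Topaloglu, 2014).

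The closest study of combined initiatives is by Gao & Su (2017), who find that showrooms and availability information need not be complementary. Their model has one product, so the assortment effects studied here do not arise. We know of no earlier result that signs the interaction of initiatives under optimized assortments.

### 2.2. Complements and substitutes in optimization

We use the lattice methods of Topkis (1978, 1998). Sign rules governed by a graph go back to Shapley (1962) for the assignment problem and to Granot & Veinott (1985) for network flows. Reversing some variables to obtain supermodularity is also classical (Hansen & Simeone, 1986).

The closest technical precursor is the *expanded revenue* of Barré, El Housni, Ibn Brahim, Lodi, & Segev (2023). This is the best logit revenue among assortments that contain a prescribed set, and they prove that it is supermodular in that set. We borrow this device. We extend it to Markov chain substitution, and we prove supermodularity jointly in a channel's prescribed set, the sets of its neighbors and the demand parameters. Propagating such properties through value iteration is standard (Smith & McCardle, 2002).

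Our last algorithm enumerates a hyperplane arrangement, as in Onn & Rothblum (2004) and Rusmevichientong, Shen, & Shmoys (2010). Their arguments rest on a convex objective or a single ratio. We have neither, and the new step is the exchange argument behind Proposition 2.

## 3. Initiatives in the multichannel attraction model

### 3.1. Model formulation

Let $\mathcal C$ be a set of $K$ channels and $\mathcal N$ a set of $n$ products. The *switching network* is an undirected graph $G$ on $\mathcal C$. Each edge $\{c,d\}$ gives two *links*, $(c,d)$ and $(d,c)$. Channel $c$ offers $S_c\subseteq\mathcal N$ and earns a margin $r_{cj}\ge0$ on product $j$.

There are $\Lambda^{(c)}$ customers of type $c$, who start in channel $c$. They have attractiveness values $v_0^{(c)},v_j^{(c)}>0$ and shadow attractiveness values $s_j^{(c)}\in[0,v_j^{(c)}]$. A part $u_{dj}^{(c)}\ge0$ of $s_j^{(c)}$ is directed to channel $d$. These parts satisfy $\sum_d u_{dj}^{(c)}\le s_j^{(c)}$ and vanish unless $(c,d)$ is a link. Write $\tilde v_j^{(c)}=v_j^{(c)}-s_j^{(c)}$. Under the MAM (Vasilyev et al., 2023, Appendix A), type $c$ generates the profit

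$$R^{(c)}(S)=\frac{\Lambda^{(c)}}{D_c}\Big(\sum_{j\in S_c}r_{cj}v_j^{(c)}+\sum_{j\notin S_c}\ \sum_{d:\,j\in S_d}r_{dj}u_{dj}^{(c)}\Big),\tag{1}$$

where $D_c=v_0^{(c)}+\sum_{j\in S_c}v_j^{(c)}+\sum_{j\notin S_c}s_j^{(c)}$. Total profit is $\Pi(S)=\sum_cR^{(c)}(S)$.

Our results for bipartite networks hold in a larger model, which we call the *Markov extension*. A mass $\lambda_j^{(c)}\ge0$ of type-$c$ customers first considers product $j$. A customer who considers $j\in S_c$ buys it. If $j\notin S_c$, she has three options:

- With probability $\rho_{ji}^{(c)}$, she considers product $i$ next.
- With probability $\theta_{dj}^{(c)}$, she looks for $j$ in the neighboring channel $d$. She buys it if $j\in S_d$ and leaves otherwise.
- With the remaining probability, she leaves.

We assume $\sum_i\rho_{ji}^{(c)}<1$. Then $R^{(c)}(S)=\sum_j\lambda_j^{(c)}J_j$, where $J$ is the unique solution of

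$$J_j=\begin{cases}r_{cj}&\text{if }j\in S_c,\\[2pt] \sum_{d:\,j\in S_d}\theta_{dj}^{(c)}r_{dj}+\sum_i\rho_{ji}^{(c)}J_i&\text{otherwise.}\end{cases}\tag{2}$$

The MAM is a special case. Omit the superscript $(c)$, normalize $v_0+\sum_jv_j=1$, and set

$$\lambda_j=\Lambda v_j,\qquad \rho_{ji}=v_i\tilde v_j/v_j,\qquad \theta_{dj}=u_{dj}/v_j.$$

Multiplying (2) by $v_j$ and summing over $j$ gives (1), because $D_c=1-\sum_{j\notin S_c}\tilde v_j$.

Let $p$ collect the parameters $p^{(c)}=(\lambda^{(c)},\rho^{(c)},\theta^{(c)})$ of all types. An *initiative* $a$ adds a fixed vector $\Delta_a$ to $p$. Given a finite set $\mathcal I$ of initiatives, we assume that every subset $Z\subseteq\mathcal I$ yields valid parameters. Let $V(Z)$ be the maximum of $\Pi$ after $Z$ is adopted. The interaction of distinct initiatives $a,b\notin Z$ is

$$\partial_{ab}V(Z)=V(Z\cup\{a,b\})-V(Z\cup\{a\})-V(Z\cup\{b\})+V(Z).$$

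A positive value indicates complementarity and a negative value substitutability.

### 3.2. Model discussion

Within the MAM, initiatives change the traffic volumes $\Lambda^{(c)}$ and the switching values $u_{dj}^{(c)}$. As in Vasilyev et al. (2023, Section 7.1), shadow attractiveness values stay fixed, so additional switchers are customers who would otherwise have been lost. A *link initiative* on $(c,d)$ only raises $u_{dj}^{(c)}$, for any number of products $j$.

Suppose that $G$ is bipartite with sides $\mathcal C_+$ and $\mathcal C_-$. A parameter change is *positive* if it weakly raises $p^{(c)}$ for every $c\in\mathcal C_+$ and weakly lowers $p^{(c)}$ for every $c\in\mathcal C_-$. It is *negative* if the reverse holds. In either case, it has a *direction*. Every link initiative has a direction.

For example, put the stores in $\mathcal C_+$ and the online shop in $\mathcal C_-$. Help desks are then positive, while showing store inventories online is negative. BOPS, as modeled by Vasilyev et al. (2023), has one component of each kind. It shifts traffic toward the stores, which is positive, and it makes online customers more willing to switch, which is negative.

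## 4. Interaction of initiatives

### 4.1. Bipartite switching networks

**Theorem 1.** *Consider the Markov extension on a bipartite network. Let $a$ and $b$ be distinct initiatives that each have a direction, and let $Z\subseteq\mathcal I\setminus\{a,b\}$. Then $\partial_{ab}V(Z)\ge0$ if the directions agree, and $\partial_{ab}V(Z)\le0$ if they differ.*

No assumption is made on the margins beyond nonnegativity, on the initiatives in $Z$, or on the products that $a$ and $b$ concern.

The proof replaces assortments by commitments. Channel $c$ commits to carrying a set $H_c$. It then chooses the superset of $H_c$ that is best for its own customers, relying only on the commitments of its neighbors. Let $\Phi(H,Z)$ be the sum of the resulting profits; Appendix A gives the formal definition. Encode $(H,Z)$ by a binary vector $y$:

$$y_{cj}=\begin{cases}\mathbb 1_{j\notin H_c}&\text{if }c\in\mathcal C_+,\\ \mathbb 1_{j\in H_c}&\text{if }c\in\mathcal C_-,\end{cases}\qquad y_a=\begin{cases}\mathbb 1_{a\in Z}&\text{if }a\text{ is positive},\\ \mathbb 1_{a\notin Z}&\text{if }a\text{ is negative}.\end{cases}\tag{3}$$

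**Proposition 1.** *In the Markov extension, $V(Z)=\max_H\Phi(H,Z)$. If $G$ is bipartite and all initiatives have a direction, then $\Phi$ is supermodular in $y$.*

The intuition is that a positive initiative makes the customers of $\mathcal C_+$ more valuable when they continue to search. Their channels then carry less and the opposite channels carry more. Both changes raise the value of other positive initiatives and lower that of negative ones. The next theorem confirms this movement product by product.

**Theorem 2.** *In the Markov extension on a bipartite network, one can select optimal assortments $S^*(p)$ for all $p$ such that, whenever $p'-p$ is positive,*

$$S_c^*(p')\subseteq S_c^*(p)\quad\forall c\in\mathcal C_+,\qquad S_c^*(p')\supseteq S_c^*(p)\quad\forall c\in\mathcal C_-.$$

Both theorems are proved in Appendix B. Vasilyev et al. (2023) observed in simulations that the store assortment shrinks and the online assortment grows as the ratio of store traffic to online traffic increases. By Theorem 2, this holds in every two-channel instance, in the sense of set inclusion. The selected assortments change at most $2n$ times over the whole range of the ratio.

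### 4.2. Switching networks with an odd cycle

An odd cycle appears, for instance, when BOPS is treated as a third channel and customers can switch among all three. One might expect some signs to survive, such as those for links far from the cycle or for the two directions of one edge. None does.

**Theorem 3.** *Let $G$ be connected and non-bipartite, and let $e,e'$ be any two links, possibly equal. There is a MAM instance on $G$ with three products, and with link initiatives $a$ on $e$ and $b$ on $e'$, such that $\partial_{ab}V(\emptyset)>0$. There is another such instance with $\partial_{ab}V(\emptyset)<0$.*

The proof is in Appendix C. Together with Theorem 1, it shows that in a connected network either every pair of links has a sign that is valid for all instances, or no pair does.

## 5. The rollout problem

Suppose that initiative $a$ has a fixed cost $\kappa_a\ge0$, and write $\kappa(Z)=\sum_{a\in Z}\kappa_a$. The *rollout problem* is to choose initiatives and assortments that attain

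$$\max_{Z\subseteq\mathcal I}\ V(Z)-\kappa(Z).$$

All data are rational.

**Theorem 4.**

*(i) In the Markov extension on bipartite networks, the rollout problem is solvable in polynomial time if all initiatives have a direction. The number of channels may be part of the input.*

*(ii) On every fixed non-bipartite network, the rollout problem is strongly NP-hard, even for the MAM with link initiatives only.*

The proof is in Appendix D. The hard instances use initiatives that bundle several products. We next show that some bundling is necessary.

Call a MAM initiative *product-specific* if it only raises switching values of one product, on any links. Suppose that all initiatives are product-specific. The *state* of product $j$ is a pair $(X,\omega)$. Here $X\subseteq\mathcal C$ is the set of channels that carry $j$, and $\omega$ is the set of adopted initiatives for $j$, taken from some prescribed family $\Omega_j$. A *plan* assigns a state to each product. Define

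$$N_{cj}(X,\omega)=\begin{cases}\Lambda^{(c)}r_{cj}v_j^{(c)}&\text{if }c\in X,\\[2pt] \Lambda^{(c)}\sum_{d\in X}r_{dj}u_{dj}^{(c)}(\omega)&\text{otherwise.}\end{cases}$$

For $\alpha,\beta\in\mathbb R^K$, the *score* of a state is

$$L_j(X,\omega)=\sum_c\alpha_cN_{cj}(X,\omega)-\sum_{c\in X}\beta_c\tilde v_j^{(c)}-\kappa(\omega).\tag{4}$$

**Proposition 2.** *Consider the MAM on any network, with product-specific initiatives. Take an optimal plan and set $\alpha_c=1/D_c$ and $\beta_c=R^{(c)}/D_c$, evaluated at that plan. Then the state of every product maximizes its score. Replacing the state of one product by any other maximizer gives another optimal plan.*

Thus $2K$ numbers suffice to coordinate all products, even on networks where no sign rule exists.

**Theorem 5.** *For every fixed $K$, the rollout problem under the MAM with product-specific initiatives is solvable in polynomial time on every switching network.*

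Both statements are proved in Appendix E.

**Remark 1.** In Theorems 4(i) and 5, one can add $q$ arbitrary initiatives of the respective model by enumerating their $2^q$ subsets. This covers a chain-wide decision on BOPS.

**Remark 2.** With $\mathcal I=\emptyset$, the rollout problem is the unconstrained assortment problem. Theorem 5 solves it in polynomial time for any fixed number of channels and any network. This includes the two-channel case that Vasilyev et al. (2023) suspected to be NP-hard.

## 6. Examples and managerial insights

### 6.1. Appraising initiatives separately

We use two products with margins 10 and 2 in every channel. Every type has $v_0=1$, $v_1=v_2=2$ and $s_1=s_2=1$. Type $c$ switches to one other channel, with $u_1=u_2=2t_c$ and $t_c\in[0,\frac12]$. Its profit per customer is:

- $4.8$ if $S_c=\{1,2\}$;
- $5$ if $S_c=\{1\}$, plus $t_c$ if the other channel carries product 2;
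- at most $4$ if $1\notin S_c$.

Carrying more never reduces the profit from other types, so every channel carries product 1. Without switching, the assortments $\emptyset,\{1\},\{2\},\{1,2\}$ earn $0,5,1,4.8$. This confirms that $\Pi$ itself is not supermodular.

*Opposite initiatives can be perfect substitutes.* With a store (channel 1) and an online shop (channel 2), the optimal profit is

$$5\big(\Lambda^{(1)}+\Lambda^{(2)}\big)+\max\Big\{0,\ \Lambda^{(1)}t_1-\tfrac15\Lambda^{(2)},\ \Lambda^{(2)}t_2-\tfrac15\Lambda^{(1)}\Big\}.\tag{5}$$

The three terms correspond to offering product 2 nowhere, only online and only in the store. With unit traffic, raising either $t_1$ or $t_2$ from 0 to $\frac12$ gains $0.3$. Raising both also gains $0.3$.

In general, summing the inequalities of Theorem 1 shows that a positive program and a negative program together gain at most the sum of their separate gains. Hence, if all initiatives have a direction, the better one-directional program earns at least half of the optimal net gain.

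*Pilots understate a one-directional rollout.* By Theorem 1, the joint gain from initiatives with a common direction is at least the sum of their separate gains. The difference can be the entire gain. Take $m\ge2$ stores with unit traffic, and an online shop with traffic $5(m-1)/2$ whose customers do not switch. A help desk raises a store's $t_c$ from 0 to $\frac12$. Equipping $\ell$ stores gains $\max\{0,(\ell-m+1)/2\}$. Every partial pilot therefore shows no gain, although the full rollout does.

*Raising both switching rates has no fixed effect.* Vasilyev et al. (2023) also report instances in which greater willingness to switch in both directions shrinks the store assortment. Such a change has no direction, and the pattern is not general. In (5), take $\Lambda^{(1)}=1$, $\Lambda^{(2)}=3$ and $t_1=t_2=t$. The store assortment grows from $\{1\}$ to $\{1,2\}$ as $t$ passes $1/15$.

### 6.2. Limits of the sign rule

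*Shelf space can create synergy between opposite initiatives.* Let $s_j=v_j$, and let each of two types have one unit of demand for each of two products. The store holds only one product. The store and online margins are $(3,3)$ for product 1 and $(2,1)$ for product 2. Initially nobody switches.

Initiative $a$ makes all store customers switch for product 1, and $b$ makes all online customers switch for product 2. With adoption indicators $z_a,z_b$, the optimal profit is $\max\{7,\,6+3z_a+z_b\}$. The interaction is $+1$, because $a$ frees the shelf that $b$ needs.

*The behavior of switchers matters.* In the MAM, a switcher buys the product she came for or leaves. Suppose instead that she continues exactly as a native customer of the new channel would, and that the exit probability at every unavailable product is positive. The system is then one optimal stopping problem, with values

$$J_{cj}=r_{cj}+\Big(\sum_i\rho_{ji}^{(c)}J_{ci}+\sum_d\theta_{dj}^{(c)}J_{dj}-r_{cj}\Big)^+.$$

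Applying Lemma 1 of Appendix A to value iteration shows that all initiatives that only raise parameters are then complements, on every network. The substitutability in Theorem 1 thus reflects the buy-or-leave behavior specific to the MAM.

## 7. Conclusions and future work

With fixed margins and unconstrained assortments, the switching network determines whether the interaction of omnichannel initiatives can be signed without data. On a bipartite network, the directions of the initiatives suffice. On a connected network with an odd cycle, no pair of links has a fixed sign. The same distinction separates tractable from NP-hard rollouts of link initiatives.

Several questions remain. Our algorithms establish polynomial solvability but have not been tested computationally, and the exponent in Theorem 5 grows with $K$. It would be useful to bound the synergy that shelf-space constraints can create, and to measure the interactions on sales data.

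## Appendix A. Proof of Proposition 1

Fix $H$ and $Z$. For each type $c$, let $E^{(c)}\in\mathbb R^n$ solve

$$E_j^{(c)}=\mathbb 1_{j\notin H_c}\Big(\sum_d\theta_{dj}^{(c)}r_{dj}\mathbb 1_{j\in H_d}+\sum_i\rho_{ji}^{(c)}\big(r_{ci}+E_i^{(c)}\big)-r_{cj}\Big)^+,\tag{A.1}$$

with parameters evaluated at $Z$. The right-hand side is a monotone contraction in the maximum norm. Hence the solution is unique and is the limit of the iterates starting from zero. Define

$$\Phi(H,Z)=\sum_c\sum_j\lambda_j^{(c)}\big(r_{cj}+E_j^{(c)}\big),\qquad \hat S_c=\{j:E_j^{(c)}=0\}\supseteq H_c.$$

We first show that

$$\Pi(H)\le\Phi(H,Z)\le\Pi(\hat S).\tag{A.2}$$

Fix $c$ and put $J^*_j=r_{cj}+E_j^{(c)}$. Let $T_S$ be the monotone contraction on the right-hand side of (2).

For $j\in H_c$, we have $(T_HJ^*)_j=r_{cj}=J_j^*$. For $j\notin H_c$, (A.1) says that $J_j^*=\max\{r_{cj},(T_HJ^*)_j\}$. Thus $T_HJ^*\le J^*$.

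For $j\in\hat S_c$, we have $(T_{\hat S}J^*)_j=r_{cj}=J_j^*$. For $j\notin\hat S_c$, we have $J_j^*=(T_HJ^*)_j\le(T_{\hat S}J^*)_j$, because $\hat S_d\supseteq H_d$ for all $d$. Thus $T_{\hat S}J^*\ge J^*$.

Iterating both inequalities places $J^*$ between the solutions of (2) for $H$ and for $\hat S$. Weighting by $\lambda^{(c)}$ and summing over $c$ proves (A.2). It follows that $V(Z)=\max_H\Phi(H,Z)$, and that $\hat S$ is optimal whenever $H$ maximizes $\Phi$.

For supermodularity we use the following standard closure properties.

**Lemma 1.** *Let $\mathcal F$ be the class of nonnegative, increasing, supermodular functions on $\{0,1\}^M$. It is closed under sums, products, pointwise limits and the maps $f\mapsto(f-\gamma)^+$ for constants $\gamma$.*

*Proof.* Nonnegativity and monotonicity are clearly preserved, as is supermodularity under sums and limits. It suffices to check the other two operations on two-dimensional faces of the cube.

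On such a face, write $f_{10}=f_{00}+x$ and $f_{01}=f_{00}+x'$. Then $x,x'\ge0$ and $f_{11}\ge f_{00}+x+x'$. If $g\in\mathcal F$ has corresponding increments $w,w'$, then

$$f_{11}g_{11}-f_{10}g_{10}-f_{01}g_{01}+f_{00}g_{00}\ge xw'+x'w\ge0.$$

If $\psi$ is increasing and convex, then

$$\psi(f_{11})-\psi(f_{01})\ge\psi(f_{01}+x)-\psi(f_{01})\ge\psi(f_{10})-\psi(f_{00}).\qquad\square$$

Now let $c\in\mathcal C_+$. By (3), $\mathbb 1_{j\notin H_c}=y_{cj}$, and $\mathbb 1_{j\in H_d}=y_{dj}$ for every neighbor $d$ of $c$. Every coordinate of $p^{(c)}$ is a nonnegative, increasing, affine function of $y$. All these functions lie in $\mathcal F$. By Lemma 1, so do all iterates of (A.1), their limit $E^{(c)}$, and the contribution of type $c$ to $\Phi$.

For $c\in\mathcal C_-$, the same argument applies with $\mathbf 1-y$ in place of $y$. Complementing all coordinates preserves supermodularity. Hence every type contributes a supermodular function of $y$, and $\Phi$ is supermodular. $\square$

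The argument also shows that $E^{(c)}$ is increasing in $y$ for $c\in\mathcal C_+$ and decreasing in $y$ for $c\in\mathcal C_-$.

## Appendix B. Proofs of Theorems 1 and 2

Split $y=(h,z)$ into commitment and initiative coordinates.

*Theorem 1.* Absorb $Z$ into the initial parameters and take $\mathcal I=\{a,b\}$. Let $g(z)=\max_h\Phi(h,z)$. If $h$ and $h'$ attain the maximum at $z$ and $z'$, Proposition 1 gives

$$g(z)+g(z')\le\Phi(h\vee h',z\vee z')+\Phi(h\wedge h',z\wedge z')\le g(z\vee z')+g(z\wedge z').\tag{B.1}$$

Thus $g(1,1)-g(1,0)-g(0,1)+g(0,0)\ge0$. By (3), this expression equals $\partial_{ab}V(Z)$ if the directions agree and $-\partial_{ab}V(Z)$ if they differ. $\square$

*Theorem 2.* For fixed $p$, (B.1) with $z=z'$ shows that the maximizers of $\Phi$ are closed under $\vee$. Let $h(p)$ be the greatest one, and let $S^*(p)$ be the corresponding $\hat S$. It is optimal by (A.2).

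If $p'-p$ is positive, regard it as a single initiative. Apply (B.1) with $z=0$, $z'=1$, $h=h(p)$ and $h'=h(p')$. The outer terms coincide, so $h\vee h'$ is a maximizer at $p'$. Hence $h(p)\le h(p')$.

Passing from $(h(p),0)$ to $(h(p'),1)$ therefore weakly raises $E^{(c)}$ for $c\in\mathcal C_+$ and weakly lowers it for $c\in\mathcal C_-$. The inclusions follow from $\hat S_c=\{j:E_j^{(c)}=0\}$. $\square$

## Appendix C. Proof of Theorem 3

We construct instances with two competing configurations and control which of them each initiative rewards.

*Step 1: two spanning trees.* Choose a spanning tree $T_2$ containing the edge of $e'$. Let $\chi_2:\mathcal C\to\{0,1\}$ be its proper coloring in which the origin of $e'$ has color 0.

Choose a spanning tree $T$ containing the edge of $e$, colored so that the origin of $e$ has color 0. Since $G$ is not bipartite, some edge joins two vertices of the same color. The cycle that it closes has at least two tree edges, so we can exchange it for one that is not the edge of $e$. This gives a tree $T'$ that still contains the edge of $e$. Color $T'$ with the same normalization.

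The colorings of $T$ and $T'$ differ at an endpoint $m$ of the new edge. We can therefore choose $T_1\in\{T,T'\}$, with coloring $\chi_1$, so that either $\chi_1(m)=\chi_2(m)$ or $\chi_1(m)\ne\chi_2(m)$, as we wish.

*Step 2: the instance.* Put $\delta_m=1$ and $\delta_c=\delta>0$ for $c\ne m$. For each type $c$, set

$$\Lambda=4,\qquad v_0=v_3=s_1=s_2=s_3=1,\qquad v_1=v_2=1+4\delta_c,$$

and take $r_{c1}=r_{c2}=1$ and $r_{c3}=(1+4\delta_c)/\delta_c$. Nobody switches for product 3. Carrying it does not change any denominator, so it is carried everywhere.

With $k_c=|S_c\cap\{1,2\}|$, we have $D_c=4(1+\delta_ck_c)$, and (1) becomes

$$R^{(c)}=r_{c3}+\frac1{1+\delta_ck_c}\sum_{j\in\{1,2\}\setminus S_c}\ \sum_{d:\,j\in S_d}u_{dj}^{(c)}.\tag{C.1}$$

For $j=1,2$, set $u_{dj}^{(c)}=\eta:=1/(2K)$ on both links of every edge of $T_j$, and zero elsewhere. The constants $r_{c3}$ cancel from $\partial_{ab}V$, and the remaining terms are continuous at $\delta=0$. It thus suffices to obtain a strict sign from those terms at $\delta=0$.

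*Step 3: two optimal configurations.* Let $x_j$ be the indicator vector of the channels that carry product $j$. An edge of $T_j$ earns nothing from product $j$ unless exactly one endpoint carries it. In that case it earns $\eta$, except that it earns $\eta/2$ if the other endpoint is $m$ and $k_m=1$.

The total is therefore at most $2(K-1)\eta$. Equality holds exactly when each $x_j$ is a proper coloring of $T_j$ and $x_1(m)=x_2(m)$. There are two such configurations: $A$, in which $x_1=\chi_1$, and its complement $B$. Every other configuration earns at least $\eta/2$ less.

*Step 4: the initiatives.* Let $\varepsilon=\eta/10$. Initiative $a$ adds $\varepsilon$ on link $e$ for product 1, and $b$ adds $\varepsilon$ on link $e'$ for product 2. Initiative $a$ earns $\varepsilon$ in $A$ and nothing in $B$. Let $z_a,z_b$ be the adoption indicators.

If $\chi_1(m)\ne\chi_2(m)$, then $b$ earns $\varepsilon$ in $B$ and nothing in $A$. Up to a constant, the optimal profit is $\varepsilon\max\{z_a,z_b\}$. The interaction is $-\varepsilon$.

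If $\chi_1(m)=\chi_2(m)$, then $b$ earns $\varepsilon$ in $A$ and nothing in $B$. In this case, also add $\varepsilon$ to the initial value for product 1 on the reverse of $e$, which benefits $B$ but not $A$. Up to a constant, the optimal profit is $\varepsilon\max\{z_a+z_b,1\}$. The interaction is $+\varepsilon$.

The perturbations total at most $3\varepsilon<\eta/2$, so no other configuration becomes optimal. They also preserve $\sum_du_{dj}^{(c)}\le1$. $\square$

## Appendix D. Proof of Theorem 4

*(i)* By Proposition 1, the rollout problem amounts to maximizing $\Phi(H,Z)-\kappa(Z)$. This is a supermodular function of $Kn+|\mathcal I|$ binary variables.

To evaluate it, note that $E^{(c)}$ is the least vector that dominates its own image under the right-hand side of (A.1). These domination conditions are linear inequalities, so minimizing $\sum_jE_j^{(c)}$ subject to them is a linear program of polynomial size.

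A submodular set function given by an evaluation oracle can be minimized in strongly polynomial time (Schrijver, 2000). We thus obtain an optimal pair $(H,Z)$, and (A.2) supplies optimal assortments.

*(ii)* Fix an odd cycle $c_0,\dots,c_{\ell-1}$ of $G$, with indices modulo $\ell$. We reduce from minimum vertex cover.

Given a graph, replace each edge by a path with $\ell$ edges, and call the result $\Gamma$. Subdividing an edge twice raises the vertex cover number by exactly one (Poljak, 1974). It therefore suffices to compute the vertex cover number $\tau$ of $\Gamma$. Label the original vertices 0 and the interior vertices of each path $1,\dots,\ell-1$ in order. The endpoints of every edge then have labels $t$ and $t+1$ for some $t$.

Create one product for each such edge. Its margin is 1 in channel $c_{t+1}$, 2 in channel $c_{t+2}$, and 0 elsewhere. For all types, set $v_0=v_j=s_j=1$ and $\Lambda=n+1$. Each type then has one unit of demand for each product, and $\Pi$ separates over products. Initially nobody switches.

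Each vertex of $\Gamma$ is an initiative with cost $\frac12$. If its label is $t$, it raises the switching value on link $(c_t,c_{t+1})$ to 1 for the products of its incident edges.

Consider the product of an edge $\{a,b\}$ with labels $t,t+1$. It is optimal to carry it in $c_{t+2}$, which earns 2 from that channel's customers, and to omit it where its margin is zero. Carrying it in $c_{t+1}$ earns a further $1+z_a$, while omitting it there earns $2z_b$. Its optimal profit is therefore

$$2+\max\{1+z_a,\,2z_b\}=3+\max\{z_a,z_b\}.$$

The net profit of $Z$ is thus $4n-|Z|/2$ minus the number of edges that $Z$ leaves uncovered. Covering an uncovered edge always pays, so the optimum is $4n-\tau/2$. All numbers are polynomially bounded. $\square$

## Appendix E. Proofs of Proposition 2 and Theorem 5

*Proposition 2.* Fix a product $j$ with state $\sigma=(X,\omega)$ in the optimal plan. Let $R^{(c)}$ and $D_c$ refer to that plan. For any state $\sigma'=(X',\omega')$, define

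$$g_c(\sigma')=N_{cj}(\sigma')-R^{(c)}\tilde v_j^{(c)}\mathbb 1_{c\in X'}.$$

Then $L_j(\sigma')=\sum_cg_c(\sigma')/D_c-\kappa(\omega')$. Two properties are immediate from the definition of $N_{cj}$:

1. The function $g_c$ takes a single value $\bar g_c$ on all states in which channel $c$ carries $j$.
2. Adding $c$ to the carrying set does not decrease $g_d$ for any $d\ne c$.

Changing the state from $\sigma$ to $\sigma'$ changes the net profit by exactly

$$\sum_c\frac{g_c(\sigma')-g_c(\sigma)}{D_c'}-\kappa(\omega')+\kappa(\omega),\tag{E.1}$$

where $D_c'=D_c+\tilde v_j^{(c)}(\mathbb 1_{c\in X'}-\mathbb 1_{c\in X})>0$ is the new denominator.

Let $\sigma'$ maximize $L_j$. We claim that no term of the sum in (E.1) increases when $D_c'$ is replaced by $D_c$.

- Suppose that $c\in X'\setminus X$. Moving from $\sigma$ to $(X\cup\{c\},\omega)$ cannot raise the net profit. By (E.1) and properties 1 and 2, this forces $\bar g_c\le g_c(\sigma)$. The numerator for $c$ is thus nonpositive, and $D_c'\ge D_c$.
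- Suppose that $c\in X\setminus X'$. Moving from $\sigma'$ to $(X'\cup\{c\},\omega')$ cannot raise the score. By properties 1 and 2, this forces $\bar g_c\le g_c(\sigma')$. The numerator for $c$ is thus nonnegative, and $D_c'\le D_c$.
- For all other $c$, we have $D_c'=D_c$.

This proves the claim. Hence (E.1) is at least $L_j(\sigma')-L_j(\sigma)\ge0$. By optimality of the plan, (E.1) is also at most zero. Both quantities vanish, which gives both assertions. $\square$

*Theorem 5.* We use the following result of Edelsbrunner, O'Rourke, & Seidel (1986). For fixed $k$, an arrangement of $M$ hyperplanes in $\mathbb R^k$ has $O(M^k)$ faces of all dimensions, and these can be listed in polynomial time. In particular, we can list all sign patterns, including zeros, that $M$ affine functions attain.

We first shorten the lists of initiative sets. Fix assortments, let $X$ be the set of channels that carry $j$, and put $\alpha_c=1/D_c$. An initiative $a$ for product $j$, with increments $\Delta u_{dj}^{(c)}$, adds

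$$\gamma_{a,X}(\alpha)=\sum_{c\notin X}\alpha_c\Lambda^{(c)}\sum_{d\in X}r_{dj}\,\Delta u_{dj}^{(c)}-\kappa_a$$

to the net profit, regardless of the other initiatives. Some optimal plan therefore adopts exactly the initiatives with $\gamma_{a,X}(\alpha)>0$.

Let $\Omega_j$ consist of all sets of initiatives for $j$ of this form, as $X\subseteq\mathcal C$ and $\alpha\in\mathbb R^K$ vary. The functions $\gamma_{a,X}$ are affine and $K$ is fixed. Hence $\Omega_j$ can be listed in polynomial time, and restricting product $j$ to $\Omega_j$ loses nothing.

Now rank the $2^K|\Omega_j|$ states of each product arbitrarily. Among the optimal plans, take one that minimizes the sum of the ranks. By Proposition 2, at the associated point $(\alpha,\beta)$, every product is in the first-ranked maximizer of its score. Otherwise, a replacement would give an optimal plan with a smaller sum.

The first-ranked maximizers depend only on the signs of the differences $L_j(\sigma)-L_j(\sigma')$. By (4), these are polynomially many affine functions of $(\alpha,\beta)\in\mathbb R^{2K}$. We list their sign patterns, form the corresponding plans, and evaluate each plan by (1). The list contains an optimal plan. $\square$

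## References

Barré, T., El Housni, O., Ibn Brahim, M., Lodi, A., & Segev, D. (2023). Assortment optimization with visibility constraints. arXiv:2307.13656.

Blanchet, J., Gallego, G., & Goyal, V. (2016). A Markov chain approximation to choice modeling. *Operations Research, 64*(4), 886–905.

Edelsbrunner, H., O'Rourke, J., & Seidel, R. (1986). Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing, 15*(2), 341–363.

Feldman, J. B., & Topaloglu, H. (2017). Revenue management under the Markov chain choice model. *Operations Research, 65*(5), 1322–1342.

Gallego, G., Ratliff, R., & Shebalov, S. (2015). A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research, 63*(1), 212–232.

Gao, F., & Su, X. (2017). Online and offline information for omnichannel retailing. *Manufacturing & Service Operations Management, 19*(1), 84–98.

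Granot, F., & Veinott, A. F. (1985). Substitutes, complements and ripples in network flows. *Mathematics of Operations Research, 10*(3), 471–497.

Hansen, P., & Simeone, B. (1986). Unimodular functions. *Discrete Applied Mathematics, 14*(3), 269–281.

Onn, S., & Rothblum, U. G. (2004). Convex combinatorial optimization. *Discrete & Computational Geometry, 32*(4), 549–566.

Poljak, S. (1974). A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae, 15*(2), 307–309.

Rusmevichientong, P., Shen, Z.-J. M., & Shmoys, D. B. (2010). Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research, 58*(6), 1666–1680.

Rusmevichientong, P., Shmoys, D., Tong, C., & Topaloglu, H. (2014). Assortment optimization under the multinomial logit model with random choice parameters. *Production and Operations Management, 23*(11), 2023–2039.

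Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B, 80*(2), 346–355.

Shapley, L. S. (1962). Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly, 9*(1), 45–48.

Smith, J. E., & McCardle, K. F. (2002). Structural properties of stochastic dynamic programs. *Operations Research, 50*(5), 796–809.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research, 26*(2), 305–321.

Topkis, D. M. (1998). *Supermodularity and complementarity*. Princeton University Press.

Vasilyev, A., Maier, S., & Seifert, R. W. (2023). Assortment optimization using an attraction model in an omnichannel environment. *European Journal of Operational Research*. doi:10.1016/j.ejor.2022.08.002.

Vasilyev, A., Maier, S., & Seifert, R. W. (2025). Optimizing omnichannel assortments and inventory provisions under the multichannel attraction model. *European Journal of Operational Research*.
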